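# Convergence Rates of Approximation by Translates of the Best Generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi and Anzellotti approximated functions on $R^d$ by $n$ translates of a generator $G$ with error $O(n^{-1/2})$, in the $L_2$ norm and in the sup norm. They attributed this rate to smoothness that grows with the dimension. We ask what the best generator can do when the smoothness is fixed. The functions have Hölder smoothness $r$ and vanish outside the unit cube, the error is measured on all of $R^d$, and $G$ may depend on $n$.

In $L_q$, $1\le q\le 2$, the optimal error has exact order $n^{-r/d}$. The same order holds on the torus for every $1\le q\le\infty$, which removes the logarithm from a lower bound of Maiorov. In the sup norm on $R^d$, however, the optimal error lies between $c\,n^{-1-r/d}$ and $C\,n^{-1-r/d}\log n$, with constants depending on $r$ and $d$. *The exponent is larger by exactly one in every dimension.* Moreover, one bounded, non-decaying generator gives the rate $1/n$ for all continuous functions supported in the cube, and no generator has a better worst-case order on their unit ball.

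## 1 Introduction

Let $X$ be a normed space of functions on $R^d$ or on the torus $T^d=R^d/Z^d$. Given a *generator* $G\in X$, put

$$G_n=\Big\{\sum_{j=1}^n c_jG(\cdot-t_j)\ \Big|\ c_j\in R,\ t_j\in R^d\Big\}.$$

Its elements are the convolutions $G*\mu$, where $\mu$ is a measure with at most $n$ atoms. No bound is placed on the coefficients or the centers. The limit of what translates can achieve on a class $\Phi$ is

$$M_n(\Phi,X)=\inf_{G\in X}\ \sup_{f\in\Phi}\ \operatorname{dist}_X(f,G_n).\tag{1}$$

The generator in eq. (1) may depend on $n$ and $\Phi$, but not on $f$.

Our basic example is the Hölder ball. Let $r>0$ and let $l$ be the largest integer smaller than $r$. Consider the real functions whose derivatives of order at most $l$ are bounded by 1, and whose derivatives of order $l$ are Hölder continuous with exponent $r-l$ and constant 1. We write $\Phi^r$ for those that vanish outside $Q=[0,1]^d$, and $\Phi^r_{per}$ for those that are periodic. Translates of a B-spline approximate both classes with error $O(n^{-r/d})$, a rate that deteriorates as $d$ grows. DeVore and Ron (2010) obtain rates of this form for a large family of generators.

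Using the lemma of Maurey, Jones (1992) and Barron (1993), Girosi and Anzellotti (1995) proved the rate $O(n^{-1/2})$ for functions $G*\lambda$, where $\lambda$ is a finite measure. Their result holds in $L_2(R^d)$ and, for smooth $G$, in $L_\infty(R^d)$. In their examples the number of derivatives is proportional to $d$, and they argue that a constraint of this kind is the price of a dimension-free rate. Since their generator is arbitrary, eq. (1) is the natural test of this explanation.

The lower bounds for eq. (1) that we know concern the torus. Maiorov (2005) proved a lower bound of order $(n\log n)^{-r/d}$ for Sobolev classes, against the upper bound $n^{-r/d}$. His method was extended to other classes by Dũng and Micchelli (2013), Dũng, Micchelli and Huy (2017), and Dũng and Huy (2020), again with a logarithmic gap.

If the error is measured only on $Q$ the problem degenerates. The generator can then store a dense sequence of functions in disjoint cubes, as in Maiorov and Pinkus (1999), and one translate suffices. On all of $R^d$, everything else stored in $G$ counts as error.

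We show that the two norms considered by Girosi and Anzellotti behave differently:

$$M_n(\Phi^r,L_2(R^d))\asymp n^{-r/d},\qquad c\,n^{-1-r/d}\le M_n(\Phi^r,L_\infty(R^d))\le C\,n^{-1-r/d}\log n .$$

Thus on Hölder classes a dimension-free rate requires growing smoothness in $L_2$, whatever the generator, and does not require it in the sup norm. We also close Maiorov's gap on the torus.

Section 2 contains the lemma behind the lower bound in the sup norm. Section 3 treats the sup norm, and section 4 treats $L_2$ and the torus. Section 5 compares the results with other schemes. Standard facts are collected in two appendices.

Constants $c,C>0$ depend only on $d$ and $r$. The Fourier transform is $\tilde f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$.

## 2 A Rescaling Lemma

If $\mu$ has $n$ atoms, the kernel $\tilde\mu(\xi-\xi')$ has rank at most $n$. Its size can vary enormously, because clustered atoms imitate derivatives of high order. The following lemma compensates for this. It is a variant of the change of density of Lewis (1978), and we use it in the way Forster (2002) used isotropic position to bound sign rank.

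A *kernel* will be a finite sum $\sum_j a_j(\xi)\overline{b_j(\xi')}$ with $a_j,b_j\in L_\infty(Q)$, regarded also as an operator on $L_2(Q)$. We write $uKv$ for $u(\xi)K(\xi,\xi')v(\xi')$. The Schatten norms $S_p$ are recalled in appendix A.

**Lemma 2.1** *Let $K$ be a kernel and $1\le p\le2$. There are measurable weights $0<u,v\le1$ such that the singular value decomposition $uKv=\sum_j s_j\,\phi_j\otimes\bar\psi_j$ satisfies, almost everywhere,*

$$\sum_j s_j^p|\phi_j|^2\le1,\qquad \sum_j s_j^p|\psi_j|^2\le1 .$$

*Moreover, each of the sets $\{u<1\}$ and $\{v<1\}$ has measure at most $\sum_j s_j^p$.*

**Proof:** Maximize

$$J(u,v)=\int_Q\log u+\int_Q\log v-\frac1p\|uKv\|_{S_p}^p$$

over $0\le u,v\le1$. The pair $(u^2,v^2)$ ranges over a weakly compact subset of $L_2\times L_2$. In these variables the first two terms are concave and, by Fatou's lemma, upper semicontinuous. Hence they are weakly upper semicontinuous.

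The squared singular values of $uKv$ are the nonzero eigenvalues of the product of the Gram matrices of $(ua_j)$ and $(vb_j)$. So the last term is weakly continuous, and a maximizer exists. Since $J(1,1)$ is finite, the maximizer is positive almost everywhere.

Replace $u$ by $ue^{t1_E}$, where $E\subset Q$ is measurable. The squared singular values become the eigenvalues of the positive definite matrix with entries $s_is_j\int e^{2t1_E}\phi_j\bar\phi_i$. The derivative of $J$ at $t=0$ is therefore

$$|E|-\int_E\sum_j s_j^p|\phi_j|^2 .$$

Negative $t$ is always admissible, so this number is nonnegative for every $E$. This gives the first inequality.

If $\sup_E u<1$, small positive $t$ is also admissible, and the derivative vanishes. Thus $\sum_j s_j^p|\phi_j|^2=1$ almost everywhere on $\{u<1\}$, and integration bounds the measure of this set. The argument for $v$ is the same. $\square$

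## 3 Approximation in the Sup Norm

In this section all distances are taken in $L_\infty(R^d)$.

**Theorem 3.1** *There is a bounded $C^\infty$ function $G$ such that, for every $n\geq1$ and every continuous $f$ vanishing outside $Q$,*

$$\operatorname{dist}(f,G_n)\le\frac{\|f\|_\infty}{n}.$$

*Conversely, for every measurable $G$ and every $n$ there is such an $f$ with $\|f\|_\infty\le1$ and $\operatorname{dist}(f,G_n)\ge c/n$.*

The main result says that this gain combines with the gain due to smoothness, and that no further power of $n$ can be gained.

**Theorem 3.2** *For all $d\ge1$, $r>0$ and $n\ge2$,*

$$c\,n^{-1-r/d}\le M_n(\Phi^r,L_\infty(R^d))\le C\,n^{-1-r/d}\log n .$$

*The upper bound is achieved by a Schwartz function $G$ that depends on $n$. The lower bound holds for every measurable $G$.*

### 3.1 One generator for all continuous functions

We average translates that agree in one place and are disjoint elsewhere. Freeman, Odell, Schlumprecht and Zsák (2014) used this device to construct frames of translates in $L_p$, $p>2$.

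**Proof of the upper bound in theorem 3.1:** Choose smooth functions $h_1,h_2,\dots$, supported in the interior of $Q$ and bounded by 1. Choose them dense in the unit ball of the continuous functions vanishing outside $Q$, with each one occurring infinitely often. Let $e$ be the first coordinate vector and put $G(x)=\sum_k h_k(x-2^ke)$.

If $h_{k_1}=\dots=h_{k_n}=h$ with distinct indices, then

$$\frac1n\sum_{i=1}^nG(x+2^{k_i}e)=h(x)+\frac1n\sum_{i=1}^n\sum_{k\ne k_i}h_k\big(x-(2^k-2^{k_i})e\big).$$

The integers $2^k-2^{k_i}$ in the last sum are distinct, so its terms have disjoint supports. Hence $\operatorname{dist}(h,G_n)\le1/n$. Density and homogeneity finish the proof. $\square$

### 3.2 The upper bound for smooth functions

We would like to approximate $f$ to within $n^{-r/d}$ in the classical way, and then apply section 3.1 to the residual. The difficulty is that both steps must use the same generator, so the atoms meant for one part of $G$ also act on the other.

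We separate the two steps in frequency by a difference operator of high order. In the band where that operator is neither small nor large, we remove the interaction with the next lemma. For the existence of decaying functions with linearly dependent translates, see Edgar and Rosenblatt (1979).

**Lemma 3.1** *Let $\mathcal F$ be a finite set, let $k\ge4$ be even, and let $\epsilon>0$. Let $\Gamma$ be the free abelian group with basis $e_{f,j}$, where $f\in\mathcal F$ and $1\le j\le k$. Put $\tau_f=\sum_j\delta_{e_{f,j}}$. There is a finitely supported $U:\Gamma\to R$ with*

$$U(0)=1,\qquad |U(z)|\le\frac2{k-1}\quad(z\ne0),\qquad \|U*\tau_f\|_\infty\le\epsilon\quad(f\in\mathcal F).$$

**Proof:** For a perfect matching $P$ of $\{1,\dots,k\}$, define on $Z^k$

$$U_P(z)=\prod_{\{i,j\}\in P}(-1)^{z_i}\,1_{\{z_i+z_j=0\}} .$$

If $\{i,j\}\in P$, then $U_P(z-e_i)+U_P(z-e_j)=0$. Hence the average $U_0$ over all matchings satisfies $U_0(0)=1$ and $U_0*\sum_j\delta_{e_j}=0$.

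Suppose that $z$ takes a value $b\neq0$ exactly $s\ge1$ times. For $U_P(z)\ne0$, it must also take the value $-b$ exactly $s$ times, and $P$ must match these two sets of indices. In that case $k\ge 2s$, and the proportion of such matchings is

$$\frac{s!}{(k-1)(k-3)\cdots(k-2s+1)}\le\frac1{k-1}\cdot\frac{s!}{(2s-3)!!}\le\frac2{k-1}.$$

Take the tensor product of one copy of $U_0$ for each $f$. It has the first two properties and is annihilated by every $\tau_f$. Multiply it by $(1-\epsilon|z|_1/k)_+$. This cutoff changes by at most $\epsilon/k$ along a basis vector, which gives the third property. $\square$

**Proof of the upper bound in theorem 3.2:** We may assume that $n$ is large. Set $L=c_0n^{1/d}$, with $c_0$ a small constant, and $\rho=L^{-r-d}$. Let $m$ be the least even integer with $m>d$ and $2^m\ge L^{r+2d}$. Let $k$ be the largest even integer with $kd(m+1)\le n/2$. Then $m\asymp\log n$ and $k\asymp n/\log n$.

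By compactness and mollification there is a finite set $\mathcal F$ of smooth functions that approximates $\Phi^r$ to within $\rho$. Its members are supported in $[-1,2]^d$ and satisfy the same derivative bounds as those of $\Phi^r$. It suffices to approximate each $f\in\mathcal F$.

*Step 1: low frequencies.* Fix a real even Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $\chi_L(x)=L^d\chi(Lx)$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives

$$\|f-\chi_L*f\|_\infty+\|f-\chi_{8L}*f\|_\infty\le CL^{-r}.\tag{2}$$

Let $h=1/(64L)$ and consider the measure $h^d\sum_{x\in hZ^d}(\chi_{16L}*f)(x)\,\delta_x$. By Poisson summation its Fourier transform equals $\tilde f$ on $[-16L,16L]^d$. Its total variation is at most $C$. Since $\chi$ decays rapidly, the part outside $[-2,3]^d$ has total variation at most $CL^{-r-2d}$.

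Let $\alpha_f$ be the part inside $[-2,3]^d$. It has at most $n/2$ atoms if $c_0$ is small, and

$$\|\chi_L*\alpha_f-\chi_L*f\|_\infty+\|\chi_{8L}*\alpha_f-\chi_{8L}*f\|_\infty\le C\rho.\tag{3}$$

*Step 2: high frequencies.* Let $\mathcal D$ be the real differential operator with symbol $b(\xi)=\sum_{i=1}^d(\xi_i/4L)^m$. Define a real Schwartz function $g_f$ by

$$\tilde g_f=(1-\tilde\chi_{8L})\tilde f/b .$$

On the support of $\tilde\chi_L$ we have $b\le d2^{-m}$. On the support of $\tilde g_f$ we have $|\xi|_\infty\ge8L$ and $b\ge(|\xi|_\infty/4L)^m$. Fourier inversion therefore bounds both $\|\mathcal D\chi_L\|_\infty$ and $\|g_f\|_\infty$ by $CL^d2^{-m}\le C\rho$. Also $\mathcal Dg_f=f-\chi_{8L}*f$.

Replace each of the $d$ derivatives in $\mathcal D$ by a difference quotient with a sufficiently small step. Since $\mathcal F$ is finite, we obtain one measure $\Delta$, with at most $d(m+1)$ atoms, such that for all $f\in\mathcal F$

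$$\|\Delta*\chi_L\|_\infty+\|g_f\|_\infty+\|\Delta*g_f-(f-\chi_{8L}*f)\|_\infty\le C\rho.\tag{4}$$

*Step 3: the generator.* Put $\omega=\chi_{8L}-\chi_L$. Take $U$ from lemma 3.1, with $\epsilon\|\Delta*\omega\|_\infty\le\rho$, and let $\check\tau_f(z)=\tau_f(-z)$. On the group $R^d\times\Gamma$ define

$$\mathbf G=\chi_L\otimes\delta_0+\omega\otimes U+\frac1k\sum_{f'\in\mathcal F}g_{f'}\otimes\check\tau_{f'},\qquad \boldsymbol\mu_f=\alpha_f\otimes\delta_0+\Delta\otimes\tau_f .$$

The measure $\boldsymbol\mu_f$ has at most $n$ atoms, and

$$\begin{aligned}\mathbf G*\boldsymbol\mu_f={}&(\chi_{8L}*\alpha_f+\Delta*g_f)\otimes\delta_0\\&+(\omega*\alpha_f)\otimes(U-\delta_0)+\frac1k\sum_{j}\ \sum_{(f',j')\ne(f,j)}(\Delta*g_{f'})\otimes\delta_{e_{f,j}-e_{f',j'}}\\&+(\Delta*\chi_L)\otimes\tau_f+(\Delta*\omega)\otimes(U*\tau_f)+\frac1k\sum_{f'}(g_{f'}*\alpha_f)\otimes\check\tau_{f'} .\end{aligned}$$

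Within each of the two sums the terms occupy distinct points of $\Gamma$. The size of $\mathcal F$ therefore does not enter the sup norm. We now estimate the three lines.

- The first differs from $f\otimes\delta_0$ by at most $C\rho$, by eqs. (3) and (4).
- The second is at most $CL^{-r}/k$, by eqs. (2)–(4) and the bound on $U$.
- The third is at most $C\rho$, by eq. (4), the choice of $U$, and the bound on the total variation of $\alpha_f$.

Hence $\|\mathbf G*\boldsymbol\mu_f-f\otimes\delta_0\|_\infty\le Cn^{-1-r/d}\log n$.

*Step 4: return to $R^d$.* Choose an injective homomorphism $\iota:\Gamma\to R^d$, by sending the basis to rationally independent multiples of one vector. For $t>0$ put

$$G(x)=\sum_z\mathbf G(x-t\iota(z),z),$$

and let $\mu_f$ be the image of $\boldsymbol\mu_f$ under $(x,z)\mapsto x+t\iota(z)$. The sum is finite, so $G$ is a Schwartz function.

The function $G*\mu_f-f$ is the sum of the finitely many nonzero slices of $\mathbf G*\boldsymbol\mu_f-f\otimes\delta_0$, the slice at $z$ being translated by $t\iota(z)$. Each slice vanishes at infinity. As $t\to\infty$, the sup norm of the sum therefore tends to the largest sup norm of a slice. One large $t$ works for all $f\in\mathcal F$. $\square$

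### 3.3 The lower bound

Fix a smooth $\varphi\ge0$, supported in the interior of $Q$, with maximum 1. Take its support so small that $\tilde\varphi$ has no zero on $[-1,1]^d$. For an integer $L\geq1$ let $I=\{0,\dots,L-1\}^d$ and $N=L^d$, and put

$$f_a(x)=\sum_{i\in I}a_i\,\varphi(Lx-i).\tag{5}$$

If the $a_i$ are real and $|a_i|\le1$, then $cL^{-r}f_a$ belongs to $\Phi^r$, and its periodic extension belongs to $\Phi^r_{per}$.

**Proposition 3.1** *There is an absolute constant $T$ with the following property. Let $N\ge Tn$ and let $G$ be measurable. Suppose that for every complex $a$ with $\max|a_i|\le1$ there is a complex measure $\mu$, with at most $n$ atoms, such that $\|f_a-G*\mu\|_\infty\le\epsilon_0$. Then $\epsilon_0\ge c/n$.*

Both lower bounds follow. Approximate real and imaginary parts separately, and apply the proposition with $2n$ in place of $n$ and $L=\lceil(2Tn)^{1/d}\rceil$.

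**Proof:** We use the absolute constants

$$\gamma=\frac1{200},\qquad\beta=\frac{1+\gamma}2,\qquad T=100^{1/\gamma},\qquad\eta=10^{-6}.$$

After a dilation, the targets are the functions $\varphi*\nu$ with $\nu=\sum_{i\in I}a_i\delta_i$. Fix a Schwartz function $\kappa$ with $\tilde\kappa\tilde\varphi=1$ on $[-1,1]^d$, and put $\epsilon=\|\kappa\|_{L_1}\epsilon_0$. We may assume that $\epsilon_0<1$ and $2n\epsilon\le\eta$.

*Step 1: eliminating the generator.* Let $\mu_0\ne0$ be a measure supplied for the target $\varphi$, and let $\mu$ be one supplied for $\varphi*\nu$. The functions

$$e_0=\kappa*(\varphi-G*\mu_0),\qquad e=\kappa*(\varphi*\nu-G*\mu)$$

are bounded by $\epsilon$. Since translations commute,

$$\kappa*\varphi*(\nu*\mu_0-\mu)=e*\mu_0-e_0*\mu .$$

Write $P_\mu(\xi,\xi')=\tilde\mu(\xi-\xi')$. Applying the map $W$ of appendix A, we obtain an identity between operators on $L_2(Q)$:

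$$P_{\nu*\mu_0}-P_\mu=P_{\mu_0}\circ W(e)-P_\mu\circ W(e_0).$$

Consequently, for all bounded weights $u,v$,

$$\|uP_{\nu*\mu_0}v-uP_\mu v\|_{op}\le\epsilon\big(\|uP_{\mu_0}v\|_{\circ}+\|uP_\mu v\|_{\circ}\big),\tag{6}$$

where $\|\cdot\|_\circ$ is the factorization norm of appendix A. We shall choose $\nu$ so that $P_{\nu*\mu_0}$ is too far from rank $n$ for eq. (6) to hold with small $n\epsilon$.

*Step 2: rescaling $\mu_0$.* The zero set of $\tilde\mu_0$ has measure zero. Multiplying all the approximating measures by a large constant, and dividing $G$ by it, we may assume that $|P_{\mu_0}|\ge3$ outside a subset of $Q\times Q$ of measure $1/8$.

Apply lemma 2.1 to $P_{\mu_0}$ with $p=1/\beta$. It gives

$$K_0=uP_{\mu_0}v=\sum_j w_j^\beta\,\phi_j\otimes\bar\psi_j,\qquad\sum_jw_j|\phi_j|^2\le1,\qquad\sum_jw_j|\psi_j|^2\le1,\tag{7}$$

with at most $n$ terms. In particular $\sum w_j\le1$.

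We also have $\sum w_j\ge1/2$. Otherwise $K_0=P_{\mu_0}$ on a set of measure at least $1/4$, so that $\|K_0\|_{S_2}^2\ge9/8$, whereas $\|K_0\|_{S_2}^2=\sum w_j^{2\beta}\le1$.

Let $A_0$ be the set where $\sum_jw_j^\beta|\phi_j|^2\le n^{1-\beta}/\eta$, and define $B_0$ in the same way from the $\psi_j$. Since $\sum w_j^\beta\le n^{1-\beta}$, both complements have measure at most $\eta$. Moreover,

$$\|1_{A_0}K_01_{B_0}\|_\circ\le n^{1-\beta}/\eta.\tag{8}$$

*Step 3: a random target.* Let $x_1,\dots,x_N$ be a uniformly random ordering of $I$. Independently, let $\zeta_1,\dots,\zeta_N$ be independent and uniform on the unit circle. Take

$$\nu=\sum_{i=1}^N\zeta_i\,i^{-\beta}\delta_{x_i}.$$

With $D_x$ denoting multiplication by $e^{-2\pi ix\cdot\xi}$, we have

$$Y:=uP_{\nu*\mu_0}v=\sum_{i,j}\zeta_i\,(w_j/i)^\beta\,(D_{x_i}\phi_j)\otimes\overline{(D_{x_i}\psi_j)} .$$

The decay $i^{-\beta}$ matches the exponent in eq. (7). This makes the estimates below independent of how the $w_j$ are distributed.

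Let $X$ be the part of this sum with $i>nw_j$, and let $X'$ be the part with $i>Tnw_j$. Counting terms gives

$$\operatorname{rank}(Y-X)\le n,\qquad\operatorname{rank}(X-X')\le Tn,\tag{9}$$

and the triangle inequality gives

$$\|Y-X\|_{S_1}\le\sum_jw_j^\beta\frac{(nw_j)^{1-\beta}}{1-\beta}\le3n^{1-\beta}.\tag{10}$$

*Step 4: an inequality for each realization.* Put

$$Z=\eta^{-1}\big(3n^{1-\beta}+\sqrt n\,\|X\|_{S_2}\big).$$

By eq. (10), the $n$ largest singular values of $Y$ sum to at most $\eta Z$.

Apply lemma 2.1 with $p=1$ to $Z^{-1}1_{A_0}uP_\mu v1_{B_0}$, and call the resulting weights $u',v'$. The kernel $K=u'1_{A_0}uP_\mu v1_{B_0}v'$ has rank at most $n$ and satisfies $\|K\|_\circ\le Z$. The sets $\{u'<1\}$ and $\{v'<1\}$ have measure at most $\|K\|_{S_1}/Z$. By eqs. (6) and (8),

$$\|u'1_{A_0}Y1_{B_0}v'-K\|_{op}\le2\epsilon Z.\tag{11}$$

It follows that $\|K\|_{S_1}\le\eta Z+2n\epsilon Z\le2\eta Z$. Hence the sets

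$$A=A_0\cap\{u'=1\},\qquad B=B_0\cap\{v'=1\}$$

have complements of measure at most $3\eta$.

By eqs. (9) and (11), $1_AX1_B$ is within $2\epsilon Z$, in operator norm, of a kernel of rank at most $2n$. Split its singular values into three groups.

- The squares of the first $2n$ sum to at most $\sqrt{2n}\,\|X\|_{S_4}^2$.
- Those with index in $(2n,Tn]$ are at most $2\epsilon Z$.
- The squares of the remaining ones sum to at most $\|X'\|_{S_2}^2$, by eq. (9).

Let $\varrho_1(\xi)=\int|X(\xi,\xi')|^2d\xi'$ and $\varrho_2(\xi')=\int|X(\xi,\xi')|^2d\xi$. Estimating the integral of $|X|^2$ outside $A\times B$ by the Cauchy–Schwarz inequality, we get

$$\|X\|_{S_2}^2\le\sqrt{3\eta}\,\big(\|\varrho_1\|_{L_2}+\|\varrho_2\|_{L_2}\big)+\sqrt{2n}\,\|X\|_{S_4}^2+\|X'\|_{S_2}^2+4Tn\epsilon^2Z^2.\tag{12}$$

The unknown measure $\mu$ no longer appears, and we can take expectations.

*Step 5: second moments.* Put $H=n^{-\gamma}/\gamma$. Let $b_{ij}=(w_j/i)^\beta$ if $nw_j<i\le N$, and $b_{ij}=0$ otherwise. We use the elementary bound

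$$\sum_{i>y}i^{-1-\sigma}\le(1+1/\sigma)\,y^{-\sigma}\qquad(y,\sigma>0).$$

Together with eq. (7), it yields

$$\sum_{i,j}b_{ij}^2|\phi_j|^2\le2H,\qquad\sum_{i,j}b_{ij}^2|\psi_j|^2\le2H,\qquad\sum_{i,j}b_{ij}^4\le\frac{2\gamma^2H^2}n,\tag{13}$$

and also

$$E\|X'\|_{S_2}^2\le2HT^{-\gamma}=H/50 .\tag{14}$$

The indices with $y=nw_j\ge1/4$ have total weight $\sum w_j$ at least $1/4$. For these we have $y+1\le5y$ and $N\ge Ty$, so

$$\sum_{y<i\le N}i^{-1-\gamma}\ge\frac{y^{-\gamma}}\gamma\big(5^{-\gamma}-T^{-\gamma}\big)\ge\frac{y^{-\gamma}}{2\gamma}.$$

Since $E\|X\|_{S_2}^2=\sum b_{ij}^2$ and $n^{2-2\beta}=\gamma nH$, we conclude that

$$H/8\le E\|X\|_{S_2}^2\le2H,\qquad EZ^2\le5\eta^{-2}nH.\tag{15}$$

*Step 6: fourth moments.* Write $X=\sum_i\zeta_iX_i$. For vectors $y_i$ in a Hilbert space, $E\|\sum\zeta_iy_i\|^4\le2(\sum\|y_i\|^2)^2$. Applying this to the rows and columns of the $X_i$, and using eq. (13), gives

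$$E\|\varrho_1\|_{L_2}^2\le8H^2,\qquad E\|\varrho_2\|_{L_2}^2\le8H^2.\tag{16}$$

Expanding $\operatorname{tr}(XX^*XX^*)$ and averaging over the phases gives

$$E\|X\|_{S_4}^4\le E\sum_{i,i'}\big(\|X_i^*X_{i'}\|_{S_2}^2+\|X_iX_{i'}^*\|_{S_2}^2\big).$$

The terms with $i=i'$ contribute $2\sum b_{ij}^4$. For $i\ne i'$,

$$\|X_i^*X_{i'}\|_{S_2}^2=\sum_{j,j'}b_{ij}^2b_{i'j'}^2\,\big|\langle D_{x_i}\phi_j,D_{x_{i'}}\phi_{j'}\rangle\big|^2 .$$

The inner product is the Fourier coefficient of $\phi_j\bar\phi_{j'}$ at $x_i-x_{i'}$. Given $x_i$, the point $x_{i'}$ is uniform on $N-1$ lattice points. By Parseval's identity, the mean square of the inner product is at most $(N-1)^{-1}\int|\phi_j|^2|\phi_{j'}|^2$.

The same argument with the $\psi_j$ handles $X_iX_{i'}^*$. Thus, by eq. (13),

$$E\|X\|_{S_4}^4\le\frac{4\gamma^2H^2}n+\frac{8H^2}{N-1}\le\frac{5\gamma^2H^2}n.\tag{17}$$

Take expectations in eq. (12), insert eqs. (14)–(17), and divide by $H$:

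$$\frac18\le\sqrt{96\eta}+\sqrt{10}\,\gamma+\frac1{50}+20T\eta^{-2}(n\epsilon)^2 .$$

The first three terms on the right sum to less than $1/20$. Therefore $n\epsilon$ is bounded below by a positive absolute constant. $\square$

## 4 Approximation in $L_2$ and on the Torus

In the settings of this section, no choice of generator improves on the order achieved by a B-spline. Let $W^r_p$ denote the unit ball of the periodic Sobolev space.

**Theorem 4.1** *For all $d\ge1$ and $r>0$,*

$$M_n(\Phi^r,L_q(R^d))\asymp n^{-r/d}\quad(1\le q\le2),\qquad M_n(\Phi^r_{per},L_q(T^d))\asymp n^{-r/d}\quad(1\le q\le\infty).$$

*For integer $r$ and $1\le q\le p\le\infty$, also $M_n(W^r_p,L_q(T^d))\asymp n^{-r/d}$. The lower bound in this last statement holds for all $1\le p,q\le\infty$.*

Like Maiorov, we count sign patterns in the manner of Warren (1968). His logarithm arises because the Fourier coefficients of an approximant are polynomials of high degree in its parameters. We instead forget the centers and retain only a linear recurrence satisfied by the exponential sums, as in Prony's method. The resulting equations have degree two.

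For $\theta\in Q$, call a function $\theta$-*periodic* if its product with $e^{-2\pi i\theta\cdot x}$ is periodic.

**Proposition 4.1** *There are integers $L_0,B$ and a constant $c>0$, depending only on $d$, with the following property. Let $L=L_0\lfloor n^{1/d}\rfloor$, let $\theta\in Q$, and let $G$ be locally integrable and $\theta$-periodic. For at least half of the vectors $a\in\{1,\dots,B\}^I$, the function (5) satisfies*

$$\|f_a-G*\mu\|_{L_1(Q)}\ge c$$

*for every complex measure $\mu$ with at most $n$ atoms.*

**Proof:** Multiply by $e^{-2\pi i\theta\cdot x}$. The function $f_a$ becomes a smooth function $F_a$ on the torus. The approximant becomes $g=\sum_{j\le n}c_jG'(\cdot-t_j)$, with complex $c_j$ and a fixed $G'\in L_1(T^d)$.

*Step 1: recovering $a$ from low frequencies.* Define $\Pi:L_1(T^d)\to C^I$ by

$$(\Pi F)_i=\frac N{\int\varphi}\int_{(i+Q)/L}F(x)e^{2\pi i\theta\cdot x}dx .$$

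Then $\Pi F_a=a$ and $\|\Pi F\|_{\ell_1}\le CN\|F\|_{L_1}$. Also $\|\nabla F_a\|_{L_1}\le CLN^{-1}\|a\|_{\ell_1}$.

Let $J$ be the Jackson kernel of degree at most $D=AL$ (appendix B). For a sufficiently large integer $A$, depending only on $d$, the map $S:a\mapsto\Pi(J*F_a)$ is within $1/2$ of the identity on $\ell_1$. Hence $\Lambda F=S^{-1}\Pi(J*F)$ satisfies

$$\Lambda F_a=a,\qquad\|\Lambda F\|_{\ell_1}\le C_0N\|F\|_{L_1}.\tag{18}$$

It depends only on the Fourier coefficients of $F$ in the box $\mathcal B=\{-D,\dots,D\}^d$. In particular, $\Lambda g$ is a fixed linear function of the numbers

$$y_k=\sum_jc_je^{-2\pi ik\cdot t_j},\qquad k\in\mathcal B .$$

*Step 2: quadratic equations.* Put $\ell=\lfloor n^{1/d}\rfloor$ and $\mathcal B_0=\{0,\dots,\ell\}^d$. Since $|\mathcal B_0|>n$, there is a unit vector $z$ with $\sum_{h\in\mathcal B_0}z_he^{-2\pi ih\cdot t_j}=0$ for all $j$. Thus $(y,z)$ belongs to the real algebraic set $V$ defined by

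$$\sum_h|z_h|^2=1,\qquad\sum_hz_hy_{k+h}=0\quad\text{whenever }k+\mathcal B_0\subset\mathcal B .$$

For fixed $z\ne0$, these $(2D+1-\ell)^d$ linear equations in $y$ are independent, because their lexicographically largest variables are distinct. Therefore

$$\dim_RV\le2(\ell+1)^d+2d\ell(2D+1)^{d-1}\le N/4,$$

provided $L_0$ is a sufficiently large multiple of 4. The ambient real dimension is at most $C_1N$.

*Step 3: counting.* Round each coordinate of $\operatorname{Re}\Lambda g$ to the nearest element of $\{1,\dots,B\}$, breaking ties downward. The result is determined by the signs of at most $NB$ affine functions on $V$. By theorem B.1, the number of possible results is at most

$$3^{C_1N}\sum_{j\le N/4}\binom{NB}j4^j\le3^{C_1N}(16eB)^{N/4}.$$

If $\|F_a-g\|_{L_1}\le1/(8C_0)$, eq. (18) shows that the rounded vector differs from $a$ in at most $N/4$ coordinates. The number of vectors $a$ for which this can happen is thus at most

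$$3^{C_1N}(16eB)^{N/4}\,2^NB^{N/4}=(C_2\sqrt B)^N .$$

For $B\ge4C_2^2$ this is at most $B^N/2$. $\square$

**Proof of theorem 4.1:** The upper bounds are the spline estimates of appendix B.

On the torus, apply proposition 4.1 with $\theta=0$ and multiply its functions by $cL^{-r}/B$. This proves the lower bound in $L_1$, and hence in every $L_q$. For integer $r$, each $W^r_p$ contains a fixed multiple of $\Phi^r_{per}$.

On $R^d$ we use the Zak transform

$$\mathcal Zh(\theta,x)=\sum_{j\in Z^d}h(x+j)e^{-2\pi ij\cdot\theta}.$$

For $1\le q\le2$, Parseval's identity in $\theta$ and the inclusion $\ell_q\subset\ell_2$ give

$$\int_Q\int_Q|\mathcal Zh|\,d\theta\,dx\le\int_Q\Big(\sum_j|h(x+j)|^q\Big)^{1/q}dx\le\|h\|_{L_q(R^d)}.\tag{19}$$

This inequality defines $\mathcal Z$ on $L_q$ by density. The transform commutes with translations in $x$. For $G\in L_q$ and almost every $\theta$, the function $\mathcal ZG(\theta,\cdot)$ is locally integrable and $\theta$-periodic. Finally, $\mathcal Zf_a(\theta,x)=f_a(x)$ for $x\in Q$.

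For each $a$, choose any measure $\mu_a$ with at most $n$ atoms. By eq. (19) and proposition 4.1,

$$B^{-N}\sum_a\|f_a-G*\mu_a\|_{L_q}\ge\int_QB^{-N}\sum_a\|f_a-\mathcal ZG(\theta,\cdot)*\mu_a\|_{L_1(Q)}\,d\theta\ge\frac c2 .$$

Hence some $f_a$ is at distance at least $c/2$ from $G_n$. Scaling it into $\Phi^r$ finishes the proof. $\square$

For the Sobolev spaces $H^{m,p}(R^d)$ considered by Girosi and Anzellotti, this has the following consequence.

**Corollary 4.1** *Let $m\geq1$ be an integer, $1\le p\le\infty$, and $G\in L_2(R^d)$. Suppose that $\operatorname{dist}_{L_2}(f,G_n)=O(n^{-1/2})$ for every $f\in H^{m,p}(R^d)$ supported in $Q$, with a constant that may depend on $f$. Then $m\ge d/2$.*

**Proof:** The Banach space with unit ball $\Phi^m$ is covered by the closed sets

$$\{f\mid\operatorname{dist}_{L_2}(f,G_n)\le jn^{-1/2}\text{ for all }n\},\qquad j=1,2,\dots$$

By Baire's theorem one of them contains a ball. Subtracting the approximants of its center gives $\sup_{f\in\Phi^m}\operatorname{dist}_{L_2}(f,G_{2n})=O(n^{-1/2})$. Now apply theorem 4.1. $\square$

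## 5 Comparison with Other Approximation Schemes

Girosi and Anzellotti observe that $G_n$ has $n(d+1)$ parameters. If the parameters of a scheme are selected continuously, the error on $\Phi^r$ cannot be of smaller order than $n^{-r/d}$ (DeVore, Howard and Micchelli, 1989). Theorem 4.1 reaches the same conclusion for translates without assuming continuity. Theorem 3.2 shows that in $L_\infty(R^d)$ the assumption cannot be dropped.

The generators of theorem 3.2 are Schwartz functions. After normalization they satisfy the hypotheses of both the $L_2$ theorem and the sup norm theorem of Girosi and Anzellotti. For functions $G*\lambda$, those authors obtain the same rate in the two norms. On $\Phi^r$ the same rate is impossible, by theorem 4.1: our construction spreads the error thinly over a very large set, which only the sup norm forgives.

These generators are not proposed for computation. They store a fine net of the whole class, and the centers act as addresses into it. The lower bound of theorem 3.2 measures the full value of such storage: whatever $G$ contains, it gains at most a factor of order $n$.

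## 6 Conclusions

The results are as follows.

- In $L_q(R^d)$, $1\le q\le2$, the best generator approximates the Hölder ball $\Phi^r$ with error of exact order $n^{-r/d}$. The rate $n^{-1/2}$ therefore requires $r\ge d/2$.

- On the torus the exact order is $n^{-r/d}$ in every $L_q$, $1\le q\le\infty$. The logarithm in Maiorov's lower bound is not needed.

- In $L_\infty(R^d)$, with the generator allowed to depend on $n$, the optimal exponent for $\Phi^r$ is $1+r/d$.

- One bounded generator approximates all continuous functions supported in the cube with relative uniform error at most $1/n$. This order is optimal in the worst case.

Three questions remain open. We have not decided whether the factor $\log n$ in theorem 3.2 is necessary. We have not determined the order in $L_q(R^d)$ for $2<q<\infty$. Finally, we do not know the best sup norm exponent on $\Phi^r$ when one generator must serve for all $n$; our results place it between $1$ and $1+r/d$.

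## A Kernels of Finite Rank

For an operator with singular values $s_1\ge s_2\ge\dots$, put $\|K\|_{S_p}=(\sum s_j^p)^{1/p}$ and $\|K\|_{op}=s_1$. We use the following standard facts.

- The $S_2$ norm is the $L_2$ norm of the kernel.
- The sum of the $n$ largest singular values is a norm.
- Multiplication on either side by a weight bounded by 1 increases no singular value.
- If $K'$ has rank at most $n$, then $s_{n+1}(K)\le\|K-K'\|_{op}$ and $\sum_{j>n}s_j(K)^2\le\|K-K'\|_{S_2}^2$.

For a kernel $K=\sum a_j\otimes\bar b_j$ and a bounded operator $W$ on $L_2(Q)$, define the Schur product by

$$(K\circ W)g=\sum_ja_jW(\bar b_jg).$$

By bilinearity it does not depend on the representation of $K$, and $u(K\circ W)v=(uKv)\circ W$. Put

$$\|K\|_\circ=\inf\ \Big\|\sum_j|a_j|^2\Big\|_\infty^{1/2}\,\Big\|\sum_j|b_j|^2\Big\|_\infty^{1/2},$$

the infimum being over all representations. Applying the Cauchy–Schwarz inequality to $\sum_j\langle W(\bar b_jg),\bar a_jh\rangle$ gives

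$$\|K\circ W\|_{op}\le\|K\|_\circ\|W\|_{op}.$$

For $h\in L_\infty(R^d)$, define an operator $W(h)$ on $L_2(Q)$ as follows. Extend a function by zero, take its inverse Fourier transform, multiply by $h$, take the Fourier transform, and restrict to $Q$. By Plancherel's theorem $\|W(h)\|_{op}\le\|h\|_\infty$. If $h$ is also integrable, then $W(h)$ has integral kernel $\tilde h(\xi-\xi')$.

Finally $W(h(\cdot-t))=D_tW(h)D_t^*$, so that $W(h*\mu)=P_\mu\circ W(h)$ for every finitely supported measure $\mu$.

## B Sign Conditions and Classical Estimates

We use the following consequence of the main theorem of Basu, Pollack and Roy (2005).

**Theorem B.1** *Let $V\subset R^k$ be a real algebraic set of real dimension at most $k'$, defined by polynomials of degree at most 2. Then $s$ polynomials of degree at most 2 realize on $V$ at most*

$$3^k\sum_{j=0}^{k'}\binom sj4^j$$

*sign vectors in $\{-1,0,1\}^s$.*

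**The Jackson kernel.** For each $D\ge1$ there is a nonnegative trigonometric polynomial $J$, of integral 1 and degree at most $D$ in each variable, whose first absolute moment is at most $C/D$. Consequently $\|F-J*F\|_{L_1}\le CD^{-1}\|\nabla F\|_{L_1}$.

**Splines.** Local quasi-interpolation by translates of a tensor product B-spline, of order greater than $r$ and mesh $1/L$, has error $O(L^{-r})$. This holds in the sup norm on Hölder balls and in $L_p$ on $W^r_p$ (see Schumaker, 1981). On the torus it uses $L^d$ translates. For $f\in\Phi^r$ it uses $O(L^d)$ translates and the error is supported in a fixed bounded set, so the bound holds in every $L_q(R^d)$.
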